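\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{float}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[letterpaper, margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}

\title{Identifying Multidirected Edges under Nonlinear Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multidirected edge in a linear structural equation model asserts that several observed variables share one hidden cause. We determine when this can be inferred from the observed distribution if competing models may have nonlinear confounding. Consider linear non-Gaussian models on bow-free acyclic graphs whose sources have a common density, subject to mild regularity conditions. We prove that multidirected edges are generically identifiable at all strengths if and only if the density satisfies an explicit heavy-tail condition. Otherwise, every sufficiently weak multidirected edge can be replaced by bidirected edges without changing the distribution at all. For heavy tails we give an algorithm that recovers the whole graph, even if the true confounding is nonlinear. We also prove a sharp nonlinear counterpart of the multi-trek rule: in the absence of 3-treks, standardized joint cumulants of distinct variables are at most 1 in absolute value, whatever their order. Together with a matching construction, this shows that a bounded hidden cause of $k$ variables becomes distinguishable from pairwise confounding at effect sizes of order $1/k$.
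\end{abstract}

{\small\noindent Keywords: graphical models, hidden variables, nonlinear confounding, cumulants, heavy tails.

\noindent MSC2020 Subject Classification: 62H22, 62D20, 60E15.}

\section{Introduction}

Three confounded variables may have a single hidden cause, or each pair of them may have its own. In this paper we ask when observational data can tell these situations apart. Let $G=(V,\cD,\cH)$ be an acyclic mixed graph with vertices $V=\{1,\ldots,p\}$, directed edges $\cD$, and multidirected edges $\cH$. Each $h\in\cH$ is a set of vertices with a hidden common cause. The graph defines the linear structural equation model (LSEM)
$$X_v=\sum_{u\in\mathrm{pa}(v)}b_{vu}X_u+\varepsilon_v,\qquad v\in V,$$
in which the hidden causes act through the errors $\varepsilon_v$.

Shimizu et al.~\cite{Shimizu} showed that non-Gaussian errors identify the graph when nothing is hidden. Hidden variables that act \emph{linearly} were treated by Hoyer et al.~\cite{Hoyer}, and in increasing generality in~\cite{Saleh,Schkoda,Dai}. Wang and Drton~\cite{BANG} removed this linearity assumption. Their BANG algorithm recovers the directed edges and the confounded pairs of a bow-free graph under arbitrary confounding. Tramontano, Drton and Etesami~\cite{TDE} characterize the identifiable direct effects of a given graph under the same kind of confounding. Both papers describe the hidden variables by bidirected edges only.

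Liu, Robeva and Wang~\cite{MBANG} merge the bidirected edges found by BANG into multidirected edges whenever a joint cumulant of the errors is nonzero. This step rests on the multi-trek rule~\cite{multiTrek}, which is valid for linear confounding but not for arbitrary confounding. For example, if $a,b,c$ are independent uniform signs, then
$$\varepsilon_1=a+b+ab,\qquad \varepsilon_2=b+c+bc,\qquad \varepsilon_3=c+a+ca$$
are pairwise correlated and have third joint cumulant $4$, yet no hidden variable affects all three. So a multidirected edge found in this way might be a feature of the distribution, or it might be a consequence of assuming that variables which we never see act linearly.

Nonlinear hidden causes have been studied for causal networks. Strong dependence can force a common cause~\cite{Fritz,SteudelAy,Evans16}, and this can be certified by covariance inequalities~\cite{Kela} or by Finner's inequality~\cite{Renou}. For finite state spaces, the inflation hierarchy gives a complete sequence of tests~\cite{NW}, and Evans~\cite{Evans18} proved that replacing a multidirected edge by bidirected edges does not lower the dimension of the model. The last result is the closest to ours. It does not decide the question for continuous variables, and we will see that for them the answer depends on the tails.

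Our main result (Theorem~\ref{thm:main}) is a dichotomy. If the sources have Student or log-normal tails, then a generic multidirected edge, however weak, is present in every bow-free model that fits the distribution. If they are Laplace or logistic, or have a density proportional to $e^{-|x|^\alpha}$ for any $\alpha>0$, then a weak multidirected edge can be reproduced \emph{exactly} by pairwise confounders. No amount of data detects it, and neither does any intervention on the observed variables. The second half follows from a general theorem: on arbitrary state spaces, every sufficiently weak dependence can be generated by pairwise hidden causes (Theorem~\ref{thm:weak}). We then show what cumulants can still certify. We prove a sharp inequality for them (Theorem~\ref{thm:cum}) and show that, for a bounded hidden cause, it finds the boundary of pairwise confounding up to a constant factor (Theorem~\ref{thm:threshold}).

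Section~\ref{sec:2} contains the definitions and the classical facts that we use. In Section~\ref{sec:3} we prove the dichotomy and give the algorithm for heavy tails. Section~\ref{sec:4} contains the cumulant inequality and the sharp threshold, and Section~\ref{sec:5} lists what remains open.

\section{Background}\label{sec:2}

We first describe the graphs and the models, and then recall cumulants and Finner's inequality.

\subsection{Mixed graphs with multidirected edges}

\begin{definition}
A \emph{mixed graph} $G=(V,\cD,\cH)$ consists of a directed graph $(V,\cD)$ and a family $\cH$ of subsets of $V$ of size at least two, called \emph{multidirected edges}. Those of size two are \emph{bidirected}. Two distinct vertices are \emph{siblings} if they lie in a common $h\in\cH$. The graph is \emph{acyclic} if it has no directed cycle, and \emph{bow-free} if no directed edge joins two siblings. To \emph{subdivide} $h\in\cH$ is to replace it by all of its two-element subsets.
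\end{definition}

Subdividing an edge does not change the sibling pairs, so it preserves bow-freeness. We write $\cH^+$ for $\cH$ together with all singletons.

\subsection{Linear structural equation models with nonlinear confounding}

Attach to each $h\in\cH^+$ a random variable $Z_h$ with values in a standard Borel space. These \emph{sources} are mutually independent. The source $Z_i=Z_{\{i\}}$ is the private noise of vertex $i$. The model is
\begin{equation}\label{eq:model}
X=BX+\varepsilon,\qquad \varepsilon_i=F_i(Z_h: i\in h\in\cH^+),
\end{equation}
where $b_{vu}\ne0$ exactly when $u\to v\in\cD$, and the $F_i$ are arbitrary measurable functions. The confounding is \emph{linear} if the sources are real and
\begin{equation}\label{eq:linear}
\varepsilon_i=Z_i+\sum_{h\in\cH:\,i\in h}\gamma_{ih}Z_h
\end{equation}
for some nonzero \emph{loadings} $\gamma_{ih}$.

\begin{definition}
An \emph{explanation} of a random vector $X$ is a pair $(G,B)$, with $G$ bow-free and acyclic, such that~\eqref{eq:model} produces the distribution of $X$ for some sources and some functions $F_i$. A multidirected edge $h$ is \emph{identifiable} from $X$ if every explanation of $X$ has a multidirected edge containing $h$.
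\end{definition}

Containment is the right requirement, because the functions $F_i$ may ignore some of their arguments.

\begin{definition}
The distribution of $(Y_1,\ldots,Y_k)$ is \emph{pairwise} if it can be generated by functions of independent sources in such a way that each source enters at most two of the $Y_i$.
\end{definition}

Equivalently, the distribution equals $\E[K_1\otimes\cdots\otimes K_k]$, where there is an independent variable $\omega_{ij}$ for each pair $\{i,j\}$, and $K_i$ is a random probability measure that depends only on $(\omega_{ij})_{j\neq i}$. Indeed, vertex $i$ can use its private noise to sample from $K_i$. We call such $K_1,\ldots,K_k$ \emph{pairwise kernels}. For a signed measure, $\|\cdot\|$ is the total variation norm.

\subsection{Cumulants, multi-treks and Finner's inequality}

The joint cumulants $\kappa(Y_S)$ of $Y_S=(Y_i)_{i\in S}$ are the unique numbers satisfying
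\begin{equation}\label{eq:momcum}
\E\prod_{i\in S}Y_i=\sum_{\pi}\prod_{A\in\pi}\kappa(Y_A)
\end{equation}
for all nonempty $S$, where $\pi$ ranges over the partitions of $S$. A \emph{$k$-trek} between $k$ vertices consists of $k$ directed paths, possibly of length zero, that end at these vertices and all start within one $h\in\cH^+$. Under linear confounding, the joint cumulant of $k$ variables with no $k$-trek between them is zero~\cite{multiTrek}. For nonlinear functions we will use the following inequality.

\begin{theorem}[Finner~\cite{Finner}]\label{thm:finner}
Let $Y_1,\ldots,Y_k\geq0$ be measurable functions on a finite product of probability spaces, and suppose that each coordinate is an argument of at most $r$ of them. Then
$$\int\prod_iY_i\leq\prod_i\Big(\int Y_i^r\Big)^{1/r},$$
where each integral on the right is over the arguments of $Y_i$. If each coordinate is an argument of exactly $r$ functions, the same holds for finite measures.
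\end{theorem}

We also use the Darmois--Skitovich theorem~\cite{KLR}: if two linear forms in independent random variables are independent, then each variable with a nonzero coefficient in both is Gaussian or constant.

\section{Main Result}\label{sec:3}

For a real random variable $Z$ with unbounded support, put $T(t)=-\log\PP(|Z|>t)$. We call its distribution \emph{heavy-tailed} if
\begin{equation}\label{eq:heavy}
\liminf_{t\to\infty}\frac{T(Ct)}{T(t)}=1\qquad\text{for every }C>1.
\end{equation}
This is stronger than having no exponential moments. We call a density $f=e^{-\psi}$ \emph{regular} if it is positive, continuous, even, nonincreasing on $[0,\infty)$, and
\begin{equation}\label{eq:regular}
\lim_{\lambda\downarrow1}\ \limsup_{t\to\infty}\frac{\psi(\lambda t)}{\psi(t)}=1.
\end{equation}
Condition~\eqref{eq:regular} holds whenever $\psi$ is regularly varying. The Student densities and the density proportional to $e^{-\log^2(1+|x|)}$ are regular and heavy-tailed. The logistic density and those proportional to $e^{-|x|^\alpha}$, $\alpha>0$, are regular and not heavy-tailed.

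\begin{theorem}\label{thm:main}
Let $X$ follow an LSEM on a bow-free acyclic mixed graph $G$, with direct effects matrix $B$ and linear confounding. Suppose that all sources have the same regular density $f$.
\begin{enumerate}
\item[(a)] Suppose that $f$ is heavy-tailed. Then, for every $B$ and all loadings outside a finite union of hyperplanes, every multidirected edge of $G$ is identifiable. Moreover, every explanation $(G',B')$ with $B'\neq B$ has strictly more sibling pairs than $G$.
\item[(b)] Suppose that $f$ is not heavy-tailed. Then for each $k\geq3$ there is $\gamma_0>0$, depending only on $f$ and $k$, with the following property. If $h\in\cH$ has $k$ vertices and $|\gamma_{ih}|\leq\gamma_0$ for all $i\in h$, then $X$ is also explained by $B$ and the graph obtained by subdividing $h$. In particular, if $h$ is maximal in $\cH$, it is not identifiable.
\end{enumerate}
\end{theorem}

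The loadings in (b) form an open set, so no genericity assumption on them removes the obstruction. The two models in (b) have the same $B$ and the same error distribution, so they also agree after any intervention on observed variables.

\subsection{Weak dependence is pairwise}

Part (b) is an application of the following theorem, which involves no linear structure.

\begin{theorem}\label{thm:weak}
For every $k\geq2$ there is $\delta>0$ with the following property. Let $\nu_1,\ldots,\nu_k$ be probability measures on standard Borel spaces, and let $w_i\geq0$ be measurable functions with $\int e^{w_i}d\nu_i\leq2$. Suppose that a probability measure $P$ has a density $r$ with respect to $\nu_1\otimes\cdots\otimes\nu_k$ such that
$$|\log r(x)|\leq\delta\big(1+\max_iw_i(x_i)\big)\qquad\text{for all }x.$$
Then $P$ is pairwise.
\end{theorem}

We build the kernels by infinitely many corrections. In each correction, the sources at one vertex $i$ occasionally dictate the outputs of the other vertices, in a way that has no effect on average. When they all do so at once, vertex $i$ knows the dictated values and adjusts its own output. The following lemma describes one correction. Given probability measures $\rho_j$, we write $E_j$ for integration of the $j$-th argument against $\rho_j$, and $\rho_{-i}=\bigotimes_{j\ne i}\rho_j$. Inequalities for kernels are meant for all values of the sources.

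\begin{lemma}\label{lem:correct}
Fix $i$, $\theta\in(0,1]$ and $\eta\in(0,\frac12]$. Let $Q$ be generated by pairwise kernels with $K_j\geq\theta\rho_j$ for $j\neq i$. Let $\lambda$ be a probability measure and $s$ a bounded measurable function with $\int s(x)\,\lambda(dx_i)=0$ for all $x_{-i}$. Put
$$U=\prod_{j\neq i}\frac{I-\eta E_j}{1-\eta},\qquad K_i^y=K_i+(2/\theta)^{k-1}(Us)(\cdot\,,y)\,\lambda,$$
where $y=(y_j)_{j\ne i}$. If $K_i^y\geq0$ for all $y$, then $Q+s\cdot(\lambda\otimes\rho_{-i})$ is generated by pairwise kernels $K'_j$, obtained by adding new independent sources, such that $K_i'$ always equals $K_i$ or some $K_i^y$, and
$$K_j'\geq\min(\eta,\theta/2)\,\rho_j,\qquad \E\|K_j'-K_j\|\leq2\theta\qquad(j\neq i).$$
\end{lemma}

\begin{proof}
For each $j\ne i$, give the pair $\{i,j\}$ a new coin $\xi_j\in\{0,1\}$ with mean $\theta/2$ and an independent point $y_j\sim\rho_j$. Set
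$$K_j'=(1-\eta)\delta_{y_j}+\eta\rho_j\ \text{ if }\xi_j=1,\qquad K_j'=\frac{K_j-(\theta/2)\rho_j}{1-\theta/2}\ \text{ if }\xi_j=0.$$
These are probability measures, they satisfy the two bounds, and the average of $K_j'$ over $(\xi_j,y_j)$ is $K_j$. Set $K_i'=K_i^y$ if all $\xi_j=1$, and $K_i'=K_i$ otherwise.

In $\E[\bigotimes_jK'_j]$, write $K_i'=K_i+(K_i'-K_i)$. The first term contributes $Q$. The second contributes the measure whose density with respect to $\lambda\otimes\rho_{-i}$ is $\prod_{j\neq i}((1-\eta)I+\eta E_j)\,Us$. Since $E_j^2=E_j$, this density is $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Let $c=\min(2^{-k},1/(16k))$. We take $N$ large in terms of $k$ alone, and set $\delta=N^{-2}$.

\emph{Step 1: truncations of $P$.} Start with $A_j=\{w_j\leq N\}$, and let $\rho_j^0$ be $\nu_j$ conditioned on this set. By Markov's inequality, $\nu_j(A_j)\geq1-2e^{-N}\geq\frac12$. At stage $t=1,2,\ldots$, take the index $i\equiv t\pmod k$ and enlarge $A_i$ to $\{w_i\leq N(t+1)\}$. The previous threshold for $w_i$ was $N\max(1,t+1-k)\geq Nt/k$. Hence the set $R_t$ added at this stage satisfies
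\begin{equation}\label{eq:shell}
\nu_i(R_t)\leq2e^{-Nt/k}.
\end{equation}
Throughout, $\rho_j$ denotes $\nu_j$ conditioned on the current set $A_j$, regarded as a measure on $A_j$.

Define $Q_t$, using the sets after stage $t\geq0$, as follows: draw $x\sim P$ and replace each $x_j\notin A_j$ by an independent draw from $\rho_j^0$. Then $Q_t\to P$ in total variation. The measure $Q_t$ lives on $\prod_jA_j$, where its density $q_t$ with respect to $\bigotimes_j\nu_j$ satisfies
$$e^{-\delta(1+N(t+1))}\leq q_t\leq e^{\delta(1+N(t+1))}\,(1+4e^{-N/2})^k.$$
The lower bound holds because $q_t\geq r$. For the upper bound, sum over the set of replaced coordinates, using $d\rho_j^0/d\nu_j\leq2$ and $\int_{w_j>N}e^{\delta w_j}d\nu_j\leq2e^{-N/2}$. Thus
\begin{equation}\label{eq:density}
|\log q_t|\leq(t+1)\beta,\qquad\text{where }\beta=\beta(N,k)\to0\text{ as }N\to\infty.
\end{equation}
After enlarging $\beta$, this also holds when any of the reference measures $\nu_j$ are replaced by $\rho_j$. We show by induction that $Q_t$ has pairwise kernels with
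\begin{equation}\label{eq:floor}
K_j\geq c^{t+1}\rho_j\qquad\text{for all }j.
\end{equation}

\emph{Step 2: the case $t=0$.} Let $q$ be the density of $Q_0$ with respect to $\bigotimes_j\rho_j^0$. Then $q=1+s_1+\cdots+s_k$, where $s_i=(I-E_i)E_{i+1}\cdots E_kq$ and $|s_i|\leq e^\beta-e^{-\beta}$. Start from $K_j=\rho_j^0$. For $i=1,\ldots,k$, apply Lemma~\ref{lem:correct} with $s=s_i$, $\lambda=\rho_i^0$, $\eta=\frac12$ and $\theta=2^{1-i}$. For large $N$,
$$(2/\theta)^{k-1}|Us_i|\leq2^{k^2}3^k(e^\beta-e^{-\beta})\leq2^{-k}\leq\theta/2.$$
So each application is allowed, and leaves $K_j\geq2^{-i}\rho_j^0$ for all $j$. This proves~\eqref{eq:floor} for $t=0$.

\emph{Step 3: from $t-1$ to $t$.} Let $i$ be the index of stage $t$, and put $R=R_t$ and $\theta=c^t$. For a function $g$ on $R\times\prod_{j\neq i}A_j$, define
$$\overline g=g\,\mathbf 1_R(x_i)-\Big(\int_Rg\,d\nu_i\Big)\frac{d\rho_i^0}{d\nu_i}(x_i).$$
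Its integral in $x_i$ against $\nu_i$ is zero. Now let $g$ be the density of $Q_t$ on $\{x_i\in R\}$ with respect to $\nu_i\otimes\rho_{-i}$. We obtain $Q_{t-1}$ from $Q_t$ by redrawing $x_i$ from $\rho_i^0$ whenever $x_i\in R$. Therefore
$$Q_t-Q_{t-1}=\overline g\cdot(\nu_i\otimes\rho_{-i}).$$
The two measures have the same marginal on $x_{-i}$. Call its density with respect to $\rho_{-i}$ by the name $m$. For large $N$, \eqref{eq:density} gives $2^{-t}\leq g\leq2^t$ and $m\leq2^t$.

We make two changes. First we add $a\,\overline{1}\,\nu_i$ to $K_i$, where $a=4^{-t}/2$. This adds $\overline{am}\cdot(\nu_i\otimes\rho_{-i})$ to the joint distribution. The remaining function $g'=g-am$ lies between $2^{-t-1}$ and $2^t$. Then we apply Lemma~\ref{lem:correct} with $s=\overline{g'}$, $\lambda=\nu_i$ and $\eta=4^{-t}/(16k)$. The result is $Q_t$, provided that the kernel of vertex $i$ stays nonnegative.

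To check this, note that $U\overline{g'}=\overline{Ug'}$. In the supremum norm, $U-I$ has operator norm at most $(1+4\eta)^k-1\leq8k\eta=4^{-t}/2$. Hence
$$0\leq Ug'\leq2^{t+1}.$$
So both changes only add mass on $R$, and the first adds $a\nu_i|_R$. By~\eqref{eq:shell}, what they subtract together is at most
$$\big(a+(2/c^t)^{k-1}2^{t+1}\big)\,2e^{-Nt/k}\rho_i^0\leq\big(C_ke^{-N/k}\big)^t\rho_i^0\leq\frac{\theta}{4}\,\rho_i^0,$$
where $C_k$ depends only on $k$, and the last inequality holds for all $t\geq1$ once $N$ is large. If $A_i$ is the set before the enlargement, then $\rho_i^0\leq2\nu_i|_{A_i}$ and $K_i\geq\theta\nu_i|_{A_i}$. After either change, the kernel of vertex $i$ is therefore at least
$$(\theta/2)\,\nu_i|_{A_i}+a\,\nu_i|_R.$$
This is nonnegative, and it is at least $\min(\theta/4,a/2)\geq c^{t+1}$ times the new $\rho_i$. For $j\neq i$, Lemma~\ref{lem:correct} gives~\eqref{eq:floor} because $\min(\eta,\theta/2)\geq c^{t+1}$.

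\emph{Step 4: the limit.} Stage $t$ changes each kernel by at most $2c^t$ in expected total variation. These bounds are summable, so each $K_j$ converges almost surely in total variation. Let $\omega_{ij}$ be the sequence of all sources given to the pair $\{i,j\}$. The limit of $K_j$, defined to be $\nu_j$ when there is no convergence, depends only on $(\omega_{ij})_{i\neq j}$. The limiting kernels generate $\lim_tQ_t=P$.
\end{proof}

\subsection{Proof of the dichotomy}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Since~\eqref{eq:heavy} fails, there are $C_0,b>1$ with $T(C_0t)\geq bT(t)$ for large $t$. Iterating shows that $T$ grows at least like a positive power of $t$. It also shows that for each $\alpha>0$ there is $\theta>0$ with $T(\theta t)\leq\alpha T(t)$ for large $t$. By monotonicity of $f$, for large $t$,
$$2C_0t\,f(t)\geq e^{-T(t)}-e^{-T(C_0t)}\geq\tfrac12e^{-T(t)},$$
and hence $\psi(t)\leq2T(t)$ for large $t$. It follows that
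\begin{equation}\label{eq:twolimits}
\lim_{\eta\downarrow0}\ \sup_{t\geq0}\frac{\psi((1+\eta)t)-\psi((1-\eta)t)}{1+T(t)}=0,\qquad
\lim_{\theta\downarrow0}\ \sup_{t\geq0}\frac{\psi(\theta t)-\psi(0)}{1+T(t)}=0.
\end{equation}
Indeed, both numerators decrease as the parameter decreases. For a suitable fixed value of the parameter, the ratios are as small as we wish for all large $t$, the first by~\eqref{eq:regular} and the second by $T(\theta t)\leq\alpha T(t)$. On the remaining bounded interval we use uniform continuity of $\psi$.

We claim that for every $\alpha>0$ there is $\gamma_0>0$ such that
\begin{equation}\label{eq:shift}
|\psi(x-\gamma z)-\psi(x)|\leq\alpha\big(1+T(|x|)+T(|z|)\big)\qquad\text{for all }x,z\text{ and }|\gamma|\leq\gamma_0.
\end{equation}
Choose $\eta,\theta\in(0,1)$ that make the suprema in~\eqref{eq:twolimits} at most $\alpha$, and let $\gamma_0=\theta/(1+1/\eta)$. If $|\gamma z|\leq\eta|x|$, the first supremum gives~\eqref{eq:shift}. Otherwise $|x|$ and $|x-\gamma z|$ are both at most $\theta|z|$, and the second supremum gives it.

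Consider the vector $Y=(Z_i+\gamma_{ih}Z_h)_{i\in h}$. Its density with respect to $f^{\otimes k}$ is
$$r(x)=\E\exp\sum_{i\in h}\big(\psi(x_i)-\psi(x_i-\gamma_{ih}Z_h)\big).$$
The variable $T(|Z_h|)$ is exponential with mean one. So $w(x)=T(|x|)/2$ satisfies $\int e^wf=2$, and for $k\alpha\leq\frac12$ we have $|\log\E e^{\pm k\alpha T(|Z_h|)}|\leq2k\alpha$. By~\eqref{eq:shift},
$$|\log r(x)|\leq3k\alpha\big(1+\max_iw(x_i)\big).$$
For small $\alpha$, Theorem~\ref{thm:weak} shows that $Y$ is pairwise. In~\eqref{eq:linear}, the sources $Z_h$ and $(Z_i)_{i\in h}$ act only through $Y$, and $Y_i$ enters only $\varepsilon_i$. We may thus replace them by the pairwise representation of $Y$ and keep all other sources. This subdivides $h$ and preserves the distribution of $\varepsilon$.
\end{proof}

For part (a) we apply Finner's inequality to tail events. Its use for excluding networks of independent sources goes back to Renou et al.~\cite{Renou}.

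\begin{lemma}\label{lem:tails}
Let $Y_1,\ldots,Y_k$, $k\geq2$, be linear forms in finitely many independent variables with the same heavy-tailed distribution. Suppose that one of these variables has a nonzero coefficient in every $Y_i$. Then in every representation of the distribution of $(Y_1,\ldots,Y_k)$ by functions of finitely many independent sources, some source enters all $k$ functions.
\end{lemma}

\begin{proof}
There is $C>1$ such that, for large $t$,
$$\PP(|Y_i|>t)\leq Ce^{-T(t/C)},\qquad \PP\big(\min_i|Y_i|>t\big)\geq\tfrac12e^{-T(Ct)}.$$
The first inequality is a union bound. For the second, let the common variable exceed $Ct$ in absolute value while the others stay in a fixed bounded set of probability at least $\frac12$. If no source enters all $k$ functions, then Theorem~\ref{thm:finner}, applied with $r=k-1$ to the indicators of $|Y_i|>t$, gives
$$T(Ct)\geq\frac k{k-1}\,T(t/C)-O(1).$$
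Since $T\to\infty$, this contradicts~\eqref{eq:heavy} for the constant $C^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Label the vertices so that $B$ is strictly lower triangular, and put $A=(I-B)^{-1}$. Let $(G',B')$ be an explanation. Its error vector is distributed as $L\varepsilon$, where $L=(I-B')A$. In this vector, $Z_u$ has as coefficients the $u$-th column of $L$, and $Z_h$ has the coefficients $L\gamma_h$. Here $\gamma_h$ is the vector of loadings of $h$, extended by zeros. By Lemma~\ref{lem:tails}, the support of each of these coefficient vectors is contained in a multidirected edge of $G'$, unless it has at most one element.

First we show that $B'$ is lower triangular. If not, take the largest $u$ such that $b'_{vu}\neq0$ for some $v<u$. All later columns of $I-B'$ vanish in rows $1,\ldots,u$, so $L_{uu}=1$ and $L_{vu}=-b'_{vu}\neq0$. Then $u$ and $v$ are siblings in $G'$ and form a bow, which is impossible. Thus $L$ is lower triangular with unit diagonal, and
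\begin{equation}\label{eq:bow}
L_{vu}\neq0,\ v\neq u\quad\Longrightarrow\quad u,v\text{ are siblings in }G'\text{ and }b'_{vu}=0.
\end{equation}

Let $J$ be the set of parents of $v$ in $G'$. By~\eqref{eq:bow}, $L_{v,J}=0$, that is, $A_{v,J}=B'_{v,J}A_{J,J}$. The matrix $A_{J,J}$ is invertible, so $B'$ is determined by $B$ and the directed edges of $G'$. Hence $L$ belongs to a finite set of matrices with unit diagonal that does not depend on the loadings. For each such $L$ and each $v\in h$, the entry $(L\gamma_h)_v$ is a nonzero linear form in $\gamma_h$. Outside the zero sets of these finitely many forms, the support of $L\gamma_h$ contains $h$. So $h$ is identifiable.

Finally, suppose that $B$ and $B'$ differ in row $v$, and let $u$ be the last column in which they differ in this row. From $L=I+(B-B')A$ we get $L_{vu}=b_{vu}-b'_{vu}\neq0$. By~\eqref{eq:bow}, $u$ and $v$ are siblings in $G'$ and $b_{vu}\neq0$. Since $G$ is bow-free, they are not siblings in $G$. All sibling pairs of $G$ are sibling pairs of $G'$ by the previous paragraph.
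\end{proof}

\subsection{Finding the multidirected edges from extreme observations}

For heavy tails the graph can also be learned from samples, and for this the true confounding need not be linear. Assume that the sources are real and that, for a nondecreasing finite function $T\to\infty$,
\begin{equation}\label{eq:slow}
\frac{-\log\PP(|Z_h|>t)}{T(t)}\to1\quad(h\in\cH^+),\qquad \frac{T(2t)}{T(t)}\to1\qquad\text{as }t\to\infty.
\end{equation}
Assume also that there are constants $c,C>0$ such that, whenever $i\in h\in\cH^+$,
\begin{equation}\label{eq:growth}
c|z_h|-C\Big(1+\sum_{g\neq h}|z_g|\Big)\leq|F_i(z)|\leq C\Big(1+\sum_g|z_g|\Big),
\end{equation}
where the sums are over the arguments of $F_i$. This allows linear confounding, as well as functions such as $\max_g|z_g|$ and $(2+\sin\prod_gz_g)\sum_gz_g$.

Algorithm~\ref{alg} relies on the fact that a very large observation is caused by a single large source. Gnecco et al.~\cite{Gnecco} use this principle to find a causal order; see~\cite{Routh,Leim} for recent extensions. Goix et al.~\cite{Goix} estimate groups of simultaneously extreme variables by thresholding. Here bow-freeness allows us to separate the directed edges from the multidirected ones.

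\begin{algorithm}[H]
\caption{Recovering the graph from extreme observations}\label{alg}
\begin{algorithmic}[1]
\STATE Input: $n$ independent observations of $X$.
\STATE Let $R_1$ and $R_2$ be the $\lceil n^{1/4}\rceil$-th and $\lceil n^{1/2}\rceil$-th largest Euclidean norms of the observations. Put $\tau=(R_2/R_1)^{1/2}$ and $S(y)=\{i:|y_i|>\tau\}$.
\STATE Let $\mathcal E$ consist of the observations of norm at least $R_1$, rescaled to norm one.
\STATE Set $W=V$. While $W\neq\emptyset$, find $x\in\mathcal E$ such that $S(x)\cap W$ is a single vertex, and remove this vertex from $W$. Relabel the vertices $p,p-1,\ldots,1$ in order of removal.
\STATE Set $\widehat B=0$.
\FOR{$u=p-1,\ldots,1$}
\STATE For each $x\in\mathcal E$ with $\min S(x)=u$, compute $y_v=(x_v-\sum_{u<w<v}\widehat b_{vw}x_w)/x_u$ for $v>u$.
\STATE Choose a vector $y$ that minimizes $|S(y)|$, and set $\widehat b_{vu}=y_v$ for $v\in S(y)$.
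\ENDFOR
\STATE Output: $\widehat B$, the directed edges given by its support, and the multidirected edges given by the sets $S(x-\widehat Bx)$, $x\in\mathcal E$, of size at least two. If a step cannot be carried out, report failure.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $X$ follow~\eqref{eq:model} on a bow-free acyclic mixed graph $G$, and assume~\eqref{eq:slow} and~\eqref{eq:growth}. As $n\to\infty$, Algorithm~\ref{alg} returns $G$ with probability tending to one, and $\widehat B\to B$ in probability.
\end{theorem}

No moment or genericity assumption is needed, and edges contained in other edges are also recovered.

\begin{proof}
For $a\in(0,1)$, let $t_a=\inf\{t:T(t)\geq a\log n\}$. By~\eqref{eq:slow}, $T(\lambda t_a)=(a+o(1))\log n$ for every fixed $\lambda>0$. Hence $t_a\to\infty$, $t_a/t_b\to0$ for $a<b$, and $\PP(|Z_h|>\lambda t_a)=n^{-a+o(1)}$. By~\eqref{eq:growth} and the two estimates in the proof of Lemma~\ref{lem:tails}, also $\PP(\|X\|>t_a)=n^{-a+o(1)}$. With probability tending to one, the following events hold.
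\begin{enumerate}
\item[(i)] $t_{0.7}\leq R_1\leq t_{0.8}$ and $t_{0.4}\leq R_2\leq t_{0.6}$.
\item[(ii)] For each $h\in\cH^+$, some observation has $|Z_h|>t_{0.9}$.
\item[(iii)] No observation has $|Z_h|>t_{0.65}$ and $|Z_g|>t_{0.4}$ with $g\neq h$.
\end{enumerate}
The first two follow from concentration of binomial counts, and the third fails with probability at most $n^{1-0.65-0.4+o(1)}$. We work on these events, where $\tau\to0$.

By (i) and~\eqref{eq:growth}, each observation kept in $\mathcal E$ has a source with $|Z_h|>t_{0.65}$. We call $h$ its \emph{type}. By (iii), its other sources are at most $R_2\leq\tau^2\|X\|$ in absolute value. The observations in (ii) have norm larger than $t_{0.8}$, so every type occurs. For $x\in\mathcal E$ of type $h$, put $e=(I-B)x$. Then~\eqref{eq:growth} gives a constant $c_1>0$ with
\begin{equation}\label{eq:type}
|e_i|\geq c_1\ \text{ for }i\in h,\qquad e_i=O(\tau^2)\ \text{ for }i\notin h.
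\end{equation}

Consider Line 4, and suppose that $W$ contains the parents of all its vertices, so that $e_W=(I-B_{W,W})x_W$. If $i\in W$ has no child in $W$, then $S(x)\cap W=\{i\}$ for $x$ of type $\{i\}$. So the step can be carried out. Conversely, suppose that $S(x)\cap W=\{i\}$ for some $x$ of type $h$. Then $h$ meets $W$, since otherwise $x_W=O(\tau^2)$. So $\|x_W\|$, and hence $|x_i|$, is bounded away from zero. If $i$ had a child $v\in W$, then $e_i=x_i+O(\tau)$ and $e_v=-b_{vi}x_i+O(\tau)$ would force $i,v\in h$, giving a bow. Thus Line 4 finds a topological order.

In this order, \eqref{eq:type} shows that $u=\min S(x)$ equals $\min h$ and that $|x_u|$ is bounded away from zero. Suppose that the columns of $\widehat B$ after column $u$ have error $O(\tau^2)$. Then in Line 7,
$$y_v=b_{vu}+e_v/x_u+O(\tau^2).$$
By bow-freeness, $b_{vu}=0$ for $v\in h$. So $S(y)$ is the disjoint union of $h\setminus\{u\}$ and the set of children of $u$, and its size is minimal exactly when $h=\{u\}$. Line 8 therefore finds column $u$ with the correct support and with error $O(\tau^2)$. By induction $\widehat B=B+O(\tau^2)$, and~\eqref{eq:type} gives $S(x-\widehat Bx)=h$ for every $x$ of type $h$.
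\end{proof}

\section{Quantitative Results}\label{sec:4}

Without heavy tails, a hidden common cause may still be detectable if it is strong enough. In this section we determine how strong a bounded hidden cause has to be.

\subsection{A nonlinear multi-trek inequality}

If no three of $k$ given vertices are joined by a 3-trek, then each source enters at most two of the corresponding variables, so their distribution is pairwise. This remains true if the directed edges are nonlinear too. The following theorem bounds the cumulants in this situation.

\begin{theorem}\label{thm:cum}
Let $(Y_1,\ldots,Y_k)$, $k\geq2$, have a pairwise distribution with $\operatorname{Var}Y_i\leq1$. Then
$$|\kappa(Y_1,\ldots,Y_k)|\leq1,$$
and this bound is attained for every $k$. More generally, for $2\leq d\leq k$,
$$\binom kd^{-1}\sum_{|S|=d}|\kappa(Y_S)|^{2/d}\leq\Big(\frac{d-1}{k-1}\Big)^{2(d-1)/d}.$$
\end{theorem}

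So a standardized joint cumulant larger than one in absolute value certifies a 3-trek, with no assumption on functional forms. The case $d=2$ follows from the covariance decomposition of Kela et al.~\cite{Kela}. Our proof combines the Hoeffding decomposition~\cite{EfronStein} and the classical expansion of cumulants in connected graphs~\cite{MM} with two applications of Finner's inequality.

\begin{proof}
By Theorem~\ref{thm:finner}, products of distinct $Y_i$ are integrable. We may center each $Y_i$ and average it over its private noise. This preserves the cumulants in question and does not increase the variances. Then $Y_i$ is a function of $(\omega_{ij})_{j\neq i}$, with an orthogonal decomposition
$$Y_i=\sum_{A\subseteq\{1,\ldots,k\}\setminus\{i\}}Y_i^A,\qquad\sum_A\|Y_i^A\|_2^2\leq1.$$
Here $Y_i^A$ depends only on $(\omega_{ij})_{j\in A}$ and has mean zero in each of these variables.

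For an undirected graph $g$ on $S$ with neighborhoods $g(i)$, let $W(g)=\E\prod_{i\in S}Y_i^{g(i)}$. A product $\prod_{i\in S}Y_i^{A_i}$ has mean zero if some $\omega_{ij}$ occurs in exactly one factor. Hence $\E\prod_{i\in S}Y_i=\sum_gW(g)$. The weight $W(g)$ is the product of the weights of the connected components of $g$. Comparing with~\eqref{eq:momcum}, we obtain
$$\kappa(Y_S)=\sum_{g\text{ connected on }S}W(g).$$
By Theorem~\ref{thm:finner}, $|W(g)|\leq\prod_{i}\|Y_i^{g(i)}\|_2$. Let $|S|=d$ and $z=(k-1)/(d-1)\geq1$. A connected graph has at least $d-1$ edges, so
$$z^{d-1}|\kappa(Y_S)|\leq\sum_{\text{all }g}\ \prod_{i\in S}z^{|g(i)|/2}\|Y_i^{g(i)}\|_2\leq\prod_{i\in S}\Big(\sum_{A\subseteq S\setminus\{i\}}z^{|A|}\|Y_i^A\|_2^2\Big)^{1/2}.$$
The last step is Theorem~\ref{thm:finner} for counting measure on the edge indicators of $g$, each of which is an argument of exactly two factors. By the inequality of arithmetic and geometric means,
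$$z^{2(d-1)/d}|\kappa(Y_S)|^{2/d}\leq\frac1d\sum_{i\in S}\ \sum_{A\subseteq S\setminus\{i\}}z^{|A|}\|Y_i^A\|_2^2.$$
For a uniformly random $S$ of size $d$, we have $\PP(A\subseteq S\mid i\in S)\leq z^{-|A|}$. So the right side has average at most one. This proves the second inequality, and $d=k$ gives the first.

For equality, put independent uniform signs on the edges of a path on $k$ vertices, and let $Y_i$ be the product of the signs at $i$. The product of all $Y_i$ is $1$, and every nonempty proper subproduct has mean zero. Thus the joint cumulant is $1$.
\end{proof}

\subsection{The threshold for a bounded hidden cause}

We consider smooth noise densities that satisfy, for some $M>0$,
\begin{equation}\label{eq:smooth}
|f^{(n)}(x)|\leq n!\,M^nf(x)\qquad\text{for all }x\text{ and }n\geq1.
\end{equation}
By Cauchy's estimates, this holds if $\log f$ is holomorphic with bounded derivative in a strip around the real line. Examples are the logistic and Student densities.

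\begin{theorem}\label{thm:threshold}
Let $X$ follow an LSEM on a bow-free acyclic mixed graph $G$ with linear confounding. Suppose that $|Z_h|\leq1$ for all $h\in\cH$, and that the private noise variables have a density $f$ satisfying~\eqref{eq:smooth}.
\begin{enumerate}
\item[(a)] If
$$\sum_{h\in\cH:\,i\in h}\ \sum_{j\in h}|\gamma_{jh}|\leq\frac1{100M}\qquad\text{for every }i\in V,$$
then $X$ is explained by $B$ and the graph obtained by subdividing all edges of $\cH$.
\item[(b)] This is optimal up to a constant factor. Let $X_i=\gamma Z+Z_i$ for $i=1,\ldots,k$, where $|Z|\leq1$, $Z$ is not constant, and $f$ has finite variance $\sigma^2$. There is $C$, depending only on $f$ and the distribution of $Z$, such that if $k\geq C$ and $|\gamma|\geq C/k$, then every explanation of $X$ has an edge with at least three vertices.
\end{enumerate}
\end{theorem}

The constant in (a) does not depend on the graph. In the setting of (b), the covariance matrix of $X$ is reproduced by linear pairwise confounders as long as $(k-2)\gamma^2\operatorname{Var}Z\leq\sigma^2$: give each pair a source of variance $\gamma^2\operatorname{Var}Z$. Thus the covariance matrix reveals the common cause only when $|\gamma|$ is at least of order $k^{-1/2}$. Higher cumulants reach order $1/k$, and by (a) no method goes further.

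The proof of (a) imitates one shared variable by random \emph{signed} measures that depend only on pairwise sources. The noise then turns these into probability densities. For $z\in[-1,1]$, let $\chi_z$ be the signed measure with density $\chi(t,z)=\mathbf 1_{0<t<z}-\mathbf 1_{z<t<0}$, so that $g(z)=g(0)+\int g'\,d\chi_z$ for smooth $g$.

\begin{lemma}\label{lem:signed}
Let $|Z|\leq1$, and let $q_1,\ldots,q_k>0$ have sum $\frac14$. There are independent variables $\omega_{ij}$ and random signed measures $\mu_j$ on $[-1,1]$ such that $\mu_j$ depends only on $(\omega_{ij})_{i\neq j}$, $\|\mu_j\|\leq8/q_j$ always, and
$$\E\bigotimes_{j\in S}\mu_j=\E\,\chi_Z^{\otimes S}\qquad\text{for every nonempty }S\subseteq\{1,\ldots,k\}.$$
\end{lemma}

\begin{proof}
Order the vertices so that $q_1\geq\cdots\geq q_k$. For $i<j$, let $\omega_{ij}$ consist of three independent parts: a uniform sign $\sigma_{ij}$, a uniform point $t_{ij}\in[-1,1]$, and a state. The state is \emph{join} with probability $q_j$, \emph{cancel} with probability $q_j$, and \emph{off} otherwise. A pair is \emph{active} if it is not off. The probability that some pair containing $j$ is active is at most $2(j-1)q_j+2\sum_{m>j}q_m\leq\frac12$. Therefore
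$$c(S):=\PP(\text{all pairs meeting }S\text{ are off})^{-1}\leq2^{|S|}.$$

Define
$$\zeta_j=\prod_{i<j:\ ij\text{ active}}\frac{4(1-2q_j)}{q_j}\,\sigma_{ij}\ \prod_{m>j:\ jm\text{ active}}\frac{\sigma_{jm}}4.$$
Call $j$ a \emph{follower} if exactly one pair containing $j$ is active, and it is a join pair $ij$ with $i<j$. In this case set $\mu_j=\zeta_j\delta_{t_{ij}}$. Call $j$ a \emph{leader} if either no pair $ij$ with $i<j$ is active, or exactly one is active and its state is cancel. In this case let $J=\{m>j: jm\text{ is a join pair}\}$ and set
$$\mu_j=\pm\,\zeta_j\;c(J\cup\{j\})\ \E_Z\Big[\chi_Z\prod_{m\in J}2\chi(t_{jm},Z)\Big],$$
with the minus sign exactly when $j$ has a cancel pair to a smaller vertex. Here $\E_Z$ integrates against the distribution of $Z$, so $\mu_j$ is a function of the $\omega_{ij}$ only. In all other cases set $\mu_j=0$. A follower has $\|\mu_j\|\leq4/q_j$, and a leader has
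$$\|\mu_j\|\leq(4/q_j)\,4^{-|J|}\,2^{|J|+1}\,2^{|J|}=8/q_j.$$

To compute $\E\bigotimes_{j\in S}\mu_j$, condition on the states of the pairs meeting $S$. If an active pair has exactly one end in $S$, its sign appears once and the conditional expectation is zero. Any other configuration has probability $c(S)^{-1}\prod q_j/(1-2q_j)$, where the product is over its active pairs $i<j$. For such a configuration, $\prod_{j\in S}\zeta_j=\prod(1-2q_j)/q_j$ over the same pairs. These two factors multiply to $c(S)^{-1}$.

A configuration contributes only if every vertex of $S$ is a leader or a follower. Such configurations correspond bijectively to the following data. First, choose a partition $\pi$ of $S$; the least vertex of each block is a leader and has a join pair to every other vertex of the block. Second, choose for each leader either nothing or one smaller leader, with which it has a cancel pair.

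Since $\E[2\chi(t,z)\delta_t]=\chi_z$ for uniform $t\in[-1,1]$, averaging over the points $t_{jm}$ turns a block $A$ into $c(A)\,\E\chi_Z^{\otimes A}$. For the $\ell$-th smallest leader, the signs of its possible choices add up to $1-(\ell-1)$. Hence
$$\E\bigotimes_{j\in S}\mu_j=\frac1{c(S)}\sum_\pi\ \prod_{\ell=1}^{|\pi|}(2-\ell)\ \bigotimes_{A\in\pi}c(A)\,\E\chi_Z^{\otimes A}.$$
The factor with $\ell=2$ removes every partition with more than one block. What remains is $\E\chi_Z^{\otimes S}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
(a) Let $\cH_i=\{h\in\cH:i\in h\}$ and $s_h=\sum_{j\in h}|\gamma_{jh}|$. For signed measures $\mu=(\mu_h)_{h\in\cH_i}$ on $[-1,1]$, put
$$p_i(x;\mu)=\sum_{A\subseteq\cH_i}\ \prod_{h\in A}(-\gamma_{ih})\int f^{(|A|)}\Big(x-\sum_{h\in A}\gamma_{ih}t_h\Big)\prod_{h\in A}\mu_h(dt_h).$$
Applying the fundamental theorem of calculus in each variable gives
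$$p_i\big(x;(\chi_{Z_h})_h\big)=f\Big(x-\sum_{h\in\cH_i}\gamma_{ih}Z_h\Big).$$
So the density of $\varepsilon$ is $\E\prod_ip_i(x_i;(\chi_{Z_h})_h)$.

Apply Lemma~\ref{lem:signed} independently to each $Z_h$, with $q_j=|\gamma_{jh}|/(4s_h)$. We obtain measures $\mu_{ih}$ with $|\gamma_{ih}|\,\|\mu_{ih}\|\leq32s_h$. Let $\widetilde p_i=p_i(\cdot\,;(\mu_{ih})_h)$. When we expand $\prod_i\widetilde p_i(x_i)$, each term is the integral of a fixed bounded function against a measure of the form $\bigotimes_h\bigotimes_{i\in S_h}\mu_{ih}$, with $S_h\subseteq h$. By independence and the lemma, its expectation does not change if each $\mu_{ih}$ is replaced by $\chi_{Z_h}$. So $\E\prod_i\widetilde p_i(x_i)$ is also the density of $\varepsilon$.

It remains to check that $\widetilde p_i$ is always a probability density. By~\eqref{eq:smooth} all derivatives of $f$ are integrable, so $\int f^{(n)}=0$ for $n\geq1$, and $\int\widetilde p_i=1$. Also $f(x-y)\leq e^{M|y|}f(x)$. Therefore
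$$\frac{|\widetilde p_i(x)-f(x)|}{f(x)}\leq e^{0.01}\sum_{\emptyset\neq A\subseteq\cH_i}|A|!\prod_{h\in A}32Ms_h\leq e^{0.01}\sum_{n\geq1}0.32^n<\frac12.$$
Thus the $\widetilde p_i$ are pairwise kernels. They use sources only on sibling pairs of $G$, which proves (a).

(b) Suppose that $(G',B')$ is an explanation whose multidirected edges are all bidirected. If $u\to v$ is an edge of $G'$, then the coordinates $u$ and $v$ of $(I-B')X$ are independent, because $G'$ is bow-free. Both contain $Z_u$, with coefficients $1$ and $-b'_{vu}$. By the Darmois--Skitovich theorem $Z_u$ is Gaussian, which contradicts $|f'|\leq Mf$. Hence $B'=0$ and $X$ is pairwise. Let $\kappa_d$ be the $d$-th cumulant of $Z$. Theorem~\ref{thm:cum}, applied to $X_1,\ldots,X_d$, gives
\begin{equation}\label{eq:necessary}
|\gamma|\,|\kappa_d|^{1/d}\leq(\operatorname{Var}X_1)^{1/2}\leq|\gamma|+\sigma\qquad(2\leq d\leq k).
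\end{equation}

The entire function $\E e^{zZ}$ is bounded by $e^{|z|}$. By Hadamard's factorization theorem, it equals $e^{az}\prod_j(1-z/z_j)e^{z/z_j}$ with $\sum_j|z_j|^{-2}<\infty$. There is at least one zero $z_j$, since $Z$ is not constant. Taking logarithms,
$$\kappa_d=-(d-1)!\sum_jz_j^{-d}\qquad(d\geq2).$$
Let $R$ be the least modulus of a zero. Let $u_1,\ldots,u_n$ be the distinct values of $R/z_j$ of modulus one, with multiplicities $m_1,\ldots,m_n$. The $n$ consecutive sums $\sum_lm_lu_l^{d+e}$, $0\leq e<n$, are obtained by applying a fixed invertible Vandermonde matrix to the vector $(m_lu_l^d)_l$, whose norm does not depend on $d$. So one of them is bounded away from zero, uniformly in $d$. The contribution of the other zeros to $\sum_j(R/z_j)^d$ tends to zero as $d\to\infty$.

Consequently, for every large $k$ there is $d\in(k-n,k]$ with $|\kappa_d|\geq c_0(d-1)!\,R^{-d}\geq(c_1k)^d$, where $c_0,c_1>0$ depend only on the distribution of $Z$. Now~\eqref{eq:necessary} gives $|\gamma|\leq\sigma/(c_1k-1)$, which proves (b).
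\end{proof}

\section{Further Discussion}\label{sec:5}

Under arbitrary confounding, generic non-Gaussianity suffices to learn the directed edges and the sibling pairs of a bow-free graph~\cite{BANG}. We have shown that it does not suffice for multidirected edges. For sources with a common regular density, the missing condition is exactly~\eqref{eq:heavy}. When it fails, a weak multidirected edge found by the method of~\cite{MBANG} is justified only by an assumption on how the hidden variables act. Comparing the standardized cumulant with one instead of zero gives a conclusion that needs no such assumption.

Several questions remain. Theorem~\ref{thm:main} does not cover densities whose support has a boundary, such as the uniform and Gamma densities. Some restriction on the sources is necessary: if they take finitely many values and the loadings are generic, then each $\varepsilon_i$ with $i\in h$ determines $Z_h$, and Theorem~\ref{thm:finner} forces these errors to have a common source. Theorem~\ref{thm:cum} concerns sources that enter at most two variables, and we do not know the sharp bound when they enter at most $r$. Finally, Theorem~\ref{thm:threshold} is a statement about population distributions and Theorem~\ref{thm:alg} is asymptotic. We have not determined how many samples either of them requires.

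\begin{thebibliography}{99}\small

\bibitem{Dai} H.~Dai, I.~Albrecht, P.~Spirtes, and K.~Zhang. Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: characterization and learning. arXiv:2603.04780, 2026.

\bibitem{EfronStein} B.~Efron and C.~Stein. The jackknife estimate of variance. \emph{Ann. Statist.}, 9, 1981.

\bibitem{Evans16} R.~J. Evans. Graphs for margins of Bayesian networks. \emph{Scand. J. Stat.}, 43, 2016.

\bibitem{Evans18} R.~J. Evans. Margins of discrete Bayesian networks. \emph{Ann. Statist.}, 46, 2018.

\bibitem{Finner} H.~Finner. A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.}, 20, 1992.

\bibitem{Fritz} T.~Fritz. Beyond Bell's theorem: correlation scenarios. \emph{New J. Phys.}, 14, 2012.

\bibitem{Gnecco} N.~Gnecco, N.~Meinshausen, J.~Peters, and S.~Engelke. Causal discovery in heavy-tailed models. \emph{Ann. Statist.}, 49, 2021.

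\bibitem{Goix} N.~Goix, A.~Sabourin, and S.~Cl\'emen\c{c}on. Sparse representation of multivariate extremes with applications to anomaly detection. \emph{J. Multivariate Anal.}, 161, 2017.

\bibitem{Hoyer} P.~O. Hoyer, S.~Shimizu, A.~J. Kerminen, and M.~Palviainen. Estimation of causal effects using linear non-Gaussian causal models with hidden variables. \emph{Internat. J. Approx. Reason.}, 49, 2008.

\bibitem{KLR} A.~M. Kagan, Yu.~V. Linnik, and C.~R. Rao. \emph{Characterization Problems in Mathematical Statistics}. Wiley, 1973.

\bibitem{Kela} A.~Kela, K.~von Prillwitz, J.~{\AA}berg, R.~Chaves, and D.~Gross. Semidefinite tests for latent causal structures. \emph{IEEE Trans. Inform. Theory}, 66, 2020.

\bibitem{Leim} L.~Leimenstoll and M.~Schienle. Identification and inference for causal effects in extremes under general conditions. arXiv:2608.22957, 2026.

\bibitem{MBANG} Y.~Liu, E.~Robeva, and H.~Wang. Learning linear non-Gaussian graphical models with multidirected edges. \emph{J. Causal Inference}, 9, 2021. arXiv:2010.05306.

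\bibitem{MM} V.~A. Malyshev and R.~A. Minlos. \emph{Gibbs Random Fields: Cluster Expansions}. Kluwer, 1991.

\bibitem{NW} M.~Navascu\'es and E.~Wolfe. The inflation technique completely solves the causal compatibility problem. \emph{J. Causal Inference}, 8, 2020.

\bibitem{Renou} M.-O. Renou, Y.~Wang, S.~Boreiri, S.~Beigi, N.~Gisin, and N.~Brunner. Limits on correlations in networks for quantum and no-signaling resources. \emph{Phys. Rev. Lett.}, 123, 2019.

\bibitem{multiTrek} E.~Robeva and J.-B. Seby. Multi-trek separation in linear structural equation models. \emph{SIAM J. Appl. Algebra Geom.}, 5, 2021.

\bibitem{Routh} V.~Routh and S.~Bai. Heavy tailed homogeneous structural causal models. arXiv:2604.04118, 2026.

\bibitem{Saleh} S.~Salehkaleybar, A.~Ghassami, N.~Kiyavash, and K.~Zhang. Learning linear non-Gaussian causal models in the presence of latent variables. \emph{J. Mach. Learn. Res.}, 21, 2020.

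\bibitem{Schkoda} D.~Schkoda, E.~Robeva, and M.~Drton. Causal discovery of linear non-Gaussian causal models with unobserved confounding. arXiv:2408.04907, 2024.

\bibitem{Shimizu} S.~Shimizu, P.~O. Hoyer, A.~Hyv\"arinen, and A.~Kerminen. A linear non-Gaussian acyclic model for causal discovery. \emph{J. Mach. Learn. Res.}, 7, 2006.

\bibitem{SteudelAy} B.~Steudel and N.~Ay. Information-theoretic inference of common ancestors. \emph{Entropy}, 17, 2015.

\bibitem{TDE} D.~Tramontano, M.~Drton, and J.~Etesami. Parameter identification in linear non-Gaussian causal models under general confounding. arXiv:2405.20856, 2024.

\bibitem{BANG} Y.~S. Wang and M.~Drton. Causal discovery with unobserved confounding and non-Gaussian data. \emph{J. Mach. Learn. Res.}, 24, 2023.

\end{thebibliography}

\end{document}
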